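\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Ground-state fidelity distribution: from perturbation theory to chaos at the soft edge of random Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ground-state fidelity $q$ is the squared overlap between the extreme eigenvectors of a Hermitian matrix $H$ and of $H+\gamma W$. For $N\times N$ random matrices it falls from one to zero when $\gamma$ is of order $N^{-1/6}$, where the expansion in level velocity and level curvature breaks down. For independent GUE matrices $H$ and $W$ we find the limiting distribution of $q$ throughout this window, jointly with the two extreme eigenvalues. Its Mellin transform is a difference of two Fredholm determinants with explicit kernels built from Airy functions. The same formula describes how the old ground state spreads over the new eigenstates. With $W$ still taken from the GUE, we prove that the law of $q$ is unchanged for all $H$ that have GUE edge statistics and satisfy a mild density bound. Examples are subgaussian complex Wigner matrices and invariant ensembles with uniformly convex polynomial potentials. At the two ends of the window the rescaled law reduces to that of the ground-state fidelity susceptibility, which we also compute, and to the Porter--Thomas law.
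\end{abstract}

\section{Introduction}

Let $H_N$ be a random Hermitian $N\times N$ matrix, taken for the moment from the Gaussian Unitary Ensemble (GUE) with density proportional to $\exp(-\frac N2\Tr H_N^2)$. Its spectrum fills $[-2,2]$. Measured from $2$ in units of $N^{-2/3}$, the largest eigenvalues converge to the Airy point process $\mathfrak a_1>\mathfrak a_2>\dots$, whose first point has the Tracy--Widom law \cite{TW}. We call the top eigenvector the ground state. It minimises the energy $-\langle\psi|H_N|\psi\rangle$ of the spherical spin glass \cite{KTJ} with complex spins.

Let $W_N$ be a GUE matrix independent of $H_N$, and put
\begin{equation}\label{pencil}
H_N(\gamma)=\frac{H_N+\gamma W_N}{\sqrt{1+\gamma^2}} .
\end{equation}
The denominator keeps the GUE edge in place and does not affect eigenvectors. Denote the eigenvalues by $\lambda_1(\gamma)\ge\lambda_2(\gamma)\ge\dots$ and the eigenvectors by $\psi_j(\gamma)$. The \emph{fidelity} of the ground state is $q=|\langle\psi_1(0)|\psi_1(\gamma)\rangle|^2$. With matrix elements and eigenvalues taken at $\gamma=0$, perturbation theory gives
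\begin{equation}\label{pert}
\begin{aligned}
\sqrt{1+\gamma^2}\,\lambda_1(\gamma)&=\lambda_1+\gamma W_{11}+\gamma^2\sum_{j\ge2}\frac{|W_{1j}|^2}{\lambda_1-\lambda_j}+\dots,\\
q&=1-\gamma^2\sum_{j\ge2}\frac{|W_{1j}|^2}{(\lambda_1-\lambda_j)^2}+\dots
\end{aligned}
\end{equation}
The first sum is the level curvature and the second is the fidelity susceptibility.

In the bulk the curvature distribution was conjectured in \cite{ZD} and derived in \cite{vO,FS}. Fyodorov \cite{F} raised the question of the sensitivity of the extreme level, motivated by the response of the spherical spin glass to a change of its couplings. He computed the curvature distribution averaged over a spectral window at the edge. Distributions of the fidelity susceptibility have since been obtained in the bulk \cite{SMKZ,POZZ} and near the edge \cite{Alt,TM}. These results concern single coefficients of expansions like (\ref{pert}).

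The expansion fails once a matrix element $\gamma N^{-1/2}$ is comparable to the spacing $N^{-2/3}$, that is, in the window
\begin{equation}\label{window}
\gamma^2N^{1/3}\to2\tau,\qquad 0<\tau<\infty .
\end{equation}
This is the scale at which the ground state becomes chaotic. Chatterjee \cite{Cha} proved that the GUE ground state decorrelates above it. Bordenave, Lugosi and Zhivotovskiy \cite{BLZ} established the threshold on both sides for resampled Wigner matrices; see \cite{ZK,CEHK} for other eigenvectors and perturbations. Inside the window the two extreme \emph{eigenvalues} are described by the Airy$_2$ process \cite{FNH,PS}, and Gaussian interpolation relates their covariance to the mean of $q$ \cite{Cha}. To our knowledge no formula for the distribution of $q$ has been given. We obtain one here.

Introduce the scaled eigenvalues and the overlaps
\[
a_j=N^{2/3}(\lambda_j(0)-2),\quad b_j=N^{2/3}(\lambda_j(\gamma)-2),\quad p_j=|\langle\psi_1(0)|\psi_j(\gamma)\rangle|^2 .
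\]
All the overlaps can be treated together by means of the function
\begin{equation}\label{Qdef}
Q(\zeta)=p_1+\sum_{j\ge2}\frac{\zeta\,p_j}{\zeta+b_1-b_j}\in[0,1],\qquad\zeta\ge0 .
\end{equation}
Thus $Q(0)=q$, and $Q(\zeta)/\zeta$ is the Stieltjes transform of the excitation energy distribution $\sum_jp_j\delta_{b_1-b_j}$.

Fix $\zeta_1,\dots,\zeta_n\ge0$ and $s_1,\dots,s_n>0$, with $n=0$ allowed. Define a function $\varphi$, and for $y>0$ a probability measure $\nu_y$ on $[0,1]$, by
\begin{equation}\label{phi}
\varphi(y)=\prod_{k=1}^n(y+\zeta_k)^{s_k},\qquad \nu_y([0,r])=\frac{\varphi(ry)}{\varphi(y)} .
\end{equation}
For the moment $q^s$ alone, $\varphi(y)=y^s$ and $\nu_y(dr)=sr^{s-1}dr$. Let
\begin{equation}\label{T}
T(u,v)=\frac1{\sqrt{4\pi\tau}}\exp\Big[-\frac{(u-v)^2}{4\tau}-\frac{\tau(u+v)}2+\frac{\tau^3}{12}\Big].
\end{equation}
Given real $a,b$, define a Volterra operator on functions of $u\le b$ by
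\begin{equation}\label{V}
(Vf)(u)=\int_{[0,1]}\frac{T(u,a)}{T(u_r,a)}\,f(u_r)\,\nu_{b-u}(dr),\qquad u_r=b-r(b-u).
\end{equation}
Let $\Phi(u)\in L^2(0,\infty)$ be the function $x\mapsto\Ai(u+x)$, and let $D$ be multiplication by $e^{-\tau x}$. Write $f\otimes g$ for the operator with kernel $f(x)g(x')$, and set
\begin{gather}
\Theta(u)=\int_a^\infty T(u,v)\,D\Phi(v)\,dv,\qquad \cR=T(b,a)\,\Phi(b)\otimes D\Phi(a),\label{Theta}\\
\cK=\int_b^\infty\Phi(u)\otimes\Phi(u)\,du+\int_{-\infty}^b\Phi(u)\otimes\big[\Theta+V(\Phi-\Theta)\big](u)\,du .\label{K}
\end{gather}

\begin{theorem}\label{main}
Let $H_N$ and $W_N$ be independent GUE matrices, and assume (\ref{window}). Then $(a_1,b_1,Q(\zeta_1),\dots,Q(\zeta_n))$ converges in distribution. The integrals (\ref{K}) converge in trace norm, and for every continuous compactly supported $F$,
\begin{multline}\label{formula}
\lim_{N\to\infty}\E\Big[F(a_1,b_1)\prod_{k=1}^nQ(\zeta_k)^{s_k}\Big]\\
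=\iint F(a,b)\big[\det(1-\cK+\cR)-\det(1-\cK)\big]\,da\,db .
\end{multline}
In particular $q$ converges in distribution to a random variable $q_\tau$. For $s>0$, $\E q_\tau^s$ equals the right-hand side with $F=1$ and $\nu_y(dr)=sr^{s-1}dr$.
\end{theorem}

If the term containing $V$ is dropped, $\det(1-\cK)$ becomes the two-time distribution function of the Airy$_2$ process. The information about eigenvectors is therefore carried by the single operator (\ref{V}).

The unperturbed matrix need not be Gaussian.

\begin{theorem}\label{univ}
Let $W_N$ be a GUE matrix, let $H_N$ be any random Hermitian matrix independent of it, and assume (\ref{window}). Suppose that
\begin{itemize}
\item[(U1)] for every $k$, $(a_1,\dots,a_k)$ converges in distribution to $(\mathfrak a_1,\dots,\mathfrak a_k)$;
\item[(U2)] for every $\epsilon>0$, $\lim_{L\to\infty}\limsup_{N\to\infty}\mathbb P\big(\sum_j(a_j^2+L^2)^{-1}>\epsilon\big)=0$.
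\end{itemize}
Then $(a_1,Q(\zeta_1),\dots,Q(\zeta_n))$ has the same limiting distribution as in Theorem \ref{main}.
\end{theorem}

The hypotheses hold for complex Wigner matrices whose entries have i.i.d.\ subgaussian real and imaginary parts. After an affine change of variable they also hold for unitarily invariant ensembles with a uniformly convex polynomial potential (Section 4.3).

\begin{theorem}\label{ends}
For each $\tau$ one has $0<q_\tau<1$ almost surely. Let $e_1,e_2,\dots$ be independent standard exponential variables, independent of the Airy points. Then, in distribution,
\[
\frac{1-q_\tau}{2\tau}\to\chi=\sum_{j\ge1}\frac{e_j}{(\mathfrak a_1-\mathfrak a_{j+1})^2}\quad(\tau\to0),
\qquad\quad \frac{\tau^3}2\,q_\tau\to e_1\quad(\tau\to\infty).
\]
For $\kappa\ge0$ the ground-state susceptibility $\chi$ has Laplace transform
\begin{equation}\label{chi}
\E e^{-\kappa\chi}=\int_\R\big[\det\big(1-\cK_\kappa+\Phi(a)\otimes\Phi(a)\big)-\det(1-\cK_\kappa)\big]\,da,
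\end{equation}
where
\[
\cK_\kappa=\int_a^\infty\Phi(u)\otimes\Phi(u)\,du+\int_{-\infty}^a\frac{\kappa}{\kappa+(a-u)^2}\,\Phi(u)\otimes\Phi(u)\,du .
\]
\end{theorem}

The perturbation is a GUE matrix throughout. Real symmetric perturbations, and the deterministic ones considered in \cite{F}, are not covered.

The proof starts by writing $q$ as a product over the eigenvalues of a minor. Bao and Wang \cite{BW} combined this identity with the determinantal minor process to describe eigenvectors at a critical finite-rank deformation; see also \cite{BWZ}. Integrating over the spectra of minors to compute moments under the Itzykson--Zuber measure goes back to Shatashvili \cite{Sha}. What makes the present problem solvable is that the minor can be integrated out, leaving only the operator $1-V$ applied to the transition kernel of the eigenvalues. The average over both spectra, and the limit, can then be taken.

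The paper is arranged as follows. Section 2 averages over eigenvectors for an arbitrary unperturbed matrix. Section 3 treats the GUE. It proves Theorem \ref{main}, extends it to any pair of levels near the edge, and proves Theorem \ref{ends}. Section 4 gives an exact formula for a fixed unperturbed matrix and deduces Theorem \ref{univ}. Appendices A and B contain the estimates for the kernels involved. Eigenvalue densities refer to decreasingly ordered variables, and $\Delta$ is the Vandermonde determinant.

\section{Fidelity distribution for an arbitrary matrix: general consideration}

\subsection{The curvature sum to all orders}

Let $A$ be a fixed Hermitian matrix with eigenvalues $a_1>\dots>a_N$ and top eigenvector $\psi$. Let $W$ have density proportional to $\exp(-\frac12\Tr W^2)$, and consider
\begin{equation}\label{B}
B=\rho A+\sqrt t\,W+d,\qquad \rho>0,\quad t>0,\quad d\in\R .
\end{equation}
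Write $b_j$ for the eigenvalues of $B$ and $p_j$ for the squared overlaps of its eigenvectors with $\psi$. Define $Q$ by (\ref{Qdef}), and put $q=p_1$.

Let $B'$ be the compression of $B$ to $\psi^\perp$. Almost surely its eigenvalues satisfy $b_1>\mu_1>b_2>\dots>\mu_{N-1}>b_N$. Cramer's rule and the Schur complement formula, applied to $\langle\psi|(z-B)^{-1}|\psi\rangle$, give
\begin{equation}\label{schur}
\sum_{j=1}^N\frac{p_j}{z-b_j}=\frac{\prod_j(z-\mu_j)}{\prod_j(z-b_j)}
=\Big[z-\rho a_1-d-\sqrt t\,g-t\sum_{j=1}^{N-1}\frac{e_j}{z-\mu_j}\Big]^{-1}.
\end{equation}
Here $g=\langle\psi|W|\psi\rangle$ is standard normal, and the $e_j$ are the squared components of $W\psi$ along the eigenvectors of $B'$. The projection of $W\psi$ on $\psi^\perp$ is a standard complex Gaussian vector independent of $(g,B')$. Hence, whatever $A$ is, the $e_j$ are independent standard exponential variables, independent of $(g,B')$.

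The last sum in (\ref{schur}) is the curvature in (\ref{pert}), with the unperturbed levels replaced by the $\mu_j$. This replacement accounts for all higher orders. From (\ref{schur}) we read off
\begin{equation}\label{qprod}
\frac1q=1+t\sum_{j=1}^{N-1}\frac{e_j}{(b_1-\mu_j)^2},\qquad
Q(\zeta)=\prod_{j=1}^{N-1}\frac{\zeta+b_1-\mu_j}{\zeta+b_1-b_{j+1}} .
\end{equation}

\subsection{Averaging over eigenvectors at fixed spectra}

For any continuous nondecreasing $\varphi$ on $[0,\infty)$ that is positive on $(0,\infty)$, put
\[
X_\varphi=\prod_{j=1}^{N-1}\frac{\varphi(b_1-\mu_j)}{\varphi(b_1-b_{j+1})}\in[0,1].
\]
For the function in (\ref{phi}), $X_\varphi=\prod_kQ(\zeta_k)^{s_k}$ by (\ref{qprod}). For general $\varphi$ we still define $\nu_y$ by the second formula in (\ref{phi}).

\begin{lemma}\label{key}
Let $T(u,v)$ be any kernel of the form $h_1(u)h_2(v)e^{\rho uv/t}$ with $h_1,h_2>0$. Define $V$ by (\ref{V}) with this kernel and with $a=a_1$, $b=b_1$. Put $T^\varphi(\cdot,v)=(1-V)T(\cdot,v)$. Then
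\begin{equation}\label{keyeq}
\E[X_\varphi\,|\,b_1,\dots,b_N]\;\det[T(b_j,a_i)]_{i,j=1}^N=T(b_1,a_1)\,\det[T^\varphi(b_j,a_i)]_{i,j=2}^N .
\end{equation}
Moreover $T^\varphi(\cdot,a_1)=0$, and $0\le T^\varphi(u,v)\le T(u,v)$ for $u<b_1$, $v\le a_1$.
\end{lemma}

\begin{proof}
Put $\omega_i=\rho(a_1-a_i)/t$ and $y_j=b_1-b_j$. If $A$ is replaced by the scalar $a_1$, then $B$ is unitarily invariant. Given its spectrum, $B'$ is then invariant under $U(N-1)$, and the $\mu_j$ have density proportional to $\Delta(\mu)$ on the interlacing set \cite{Bar}.

Restoring $A$ multiplies the density of $B$ by a constant times $\exp(-\Tr\Omega B')$, where $\Omega=\mathrm{diag}(\omega_2,\dots,\omega_N)$. By the Harish-Chandra--Itzykson--Zuber formula \cite{IZ}, the average of this factor over $U(N-1)$ is proportional to $\det[e^{-\omega_i\mu_j}]/\Delta(\mu)$. So, given the spectrum of $B$, the variables $\eta_j=b_1-\mu_{j-1}$, $2\le j\le N$, have density proportional to
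\[
\det[e^{\omega_i\eta_j}]_{i,j=2}^N\qquad\text{on the box}\quad y_{j-1}<\eta_j<y_j .
\]
(This is the top of the perturbed minor process of \cite{FF}.)

Multiply by $\prod_j\varphi(\eta_j)$ and integrate column by column. Adding to each column all the preceding ones turns the range $(y_{j-1},y_j)$ into $(0,y_j)$. Now multiply row $i$ by $\omega_i$ and divide column $j$ by $\varphi(y_j)$. By integration by parts, the entries become
\[
k(\omega_i,y_j),\qquad k(\omega,y)=\frac{\omega}{\varphi(y)}\int_0^y\varphi(\eta)e^{\omega\eta}d\eta=e^{\omega y}-\int_{[0,1]}e^{r\omega y}\,\nu_y(dr).
\]
The normalising constant is the same determinant for $\varphi=1$, where $\nu_y=\delta_0$. Therefore
\begin{equation}\label{ratio}
\E[X_\varphi\,|\,b_1,\dots,b_N]=\frac{\det[k(\omega_i,y_j)]_{i,j=2}^N}{\det[e^{\omega_iy_j}-1]_{i,j=2}^N}.
\end{equation}

Since $\omega_1=y_1=0$, the denominator equals $\det[e^{\omega_iy_j}]_{i,j=1}^N$. With $c_i=T(b_1,a_i)/T(b_1,a_1)$ and $u=b_1-y$ we have
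\[
T(u,a_i)=c_i\,T(u,a_1)\,e^{\omega_iy},\qquad T^\varphi(u,a_i)=c_i\,T(u,a_1)\,k(\omega_i,y).
\]
This turns (\ref{ratio}) into (\ref{keyeq}). The last assertions follow from $k(0,y)=0$ and from $0\le k(\omega,y)\le e^{\omega y}$ for $\omega,y\ge0$.
\end{proof}

\section{GUE fidelity distribution}

\subsection{Finite $N$ in terms of Hermite functions}

Put $\rho=e^{-\sigma}=(1+\gamma^2)^{-1/2}$. The matrices $A=N^{2/3}(H_N-2)$ and $B=N^{2/3}(H_N(\gamma)-2)$ are related by (\ref{B}), with
\begin{equation}\label{par}
t=(1-\rho^2)N^{1/3},\qquad d=-2(1-\rho)N^{2/3}.
\end{equation}
In the window (\ref{window}), $\sigma N^{1/3}\to\tau$ and $t\to2\tau$.

Let $\phi_k$ be the orthonormal Hermite functions for the weight $e^{-x^2/2}$, and put $f_k(u)=N^{-1/12}\phi_k(2\sqrt N+uN^{-1/6})$. By Mehler's formula, the kernel $T_N(u,v)=\sum_{k\ge0}\rho^{k-N}f_k(u)f_k(v)$ equals
\begin{equation}\label{mehler}
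\frac1{\sqrt{2\pi t}}\exp\Big[N\sigma-\frac{\coth(\sigma/2)}{8N^{1/3}}(u-v)^2-\frac{\tanh(\sigma/2)}{8N^{1/3}}\big(4N^{2/3}+u+v\big)^2\Big].
\end{equation}
The coefficient of $uv$ in the exponent is $\rho/t$, so Lemma \ref{key} applies to $T_N$.

Let $\Phi_N(u)=(f_{N-n}(u))_{n=1}^N\in\R^N$ and $D_N=\mathrm{diag}(\rho^n)_{n=1}^N$. Then
\begin{equation}\label{orth}
\int_\R\Phi_N(u)\otimes\Phi_N(u)\,du=1,\qquad\int_\R T_N(u,v)D_N\Phi_N(v)\,dv=\Phi_N(u).
\end{equation}
The joint density of the two spectra is that of the two-matrix model \cite{EM}:
\begin{equation}\label{twomat}
\det[\Phi_N(b_1),\dots,\Phi_N(b_N)]\;\det[T_N(b_j,a_i)]\;\det[D_N\Phi_N(a_1),\dots,D_N\Phi_N(a_N)] .
\end{equation}
It is correctly normalised, by (\ref{orth}) and the Andr\'eief identity.

Define $V_N,\Theta_N,\cR_N,\cK_N$ by (\ref{V})--(\ref{K}), with $T_N,\Phi_N,D_N$ in place of $T,\Phi,D$. Let $M_N(a,b)$ be the density of the measure $\E[X_\varphi;\,a_1\in da,\,b_1\in db]$. To compute it, replace the middle factor of (\ref{twomat}) by the right-hand side of (\ref{keyeq}). Expand the two outer determinants along their first columns. Then integrate over $a_2,\dots,a_N<a$ and $b_2,\dots,b_N<b$, using the Andr\'eief identity twice. The integrals produce the cofactors of the matrix
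\[
G=\int_{-\infty}^bdu\int_{-\infty}^adv\;T_N^\varphi(u,v)\,\Phi_N(u)\otimes D_N\Phi_N(v),
\]
each multiplied by the corresponding entry of $\cR_N$. Since $\cR_N$ has rank one, the sum is $\det(G+\cR_N)-\det G$.

By (\ref{orth}), $\int_{-\infty}^aT_N(u,v)D_N\Phi_N(v)\,dv=\Phi_N(u)-\Theta_N(u)$. Hence
\[
G=\int_{-\infty}^b\Phi_N(u)\otimes\big[(1-V_N)(\Phi_N-\Theta_N)\big](u)\,du=1-\cK_N ,
\]
and for every $N$ we have the exact formula
\begin{equation}\label{finite}
M_N(a,b)=\det(1-\cK_N+\cR_N)-\det(1-\cK_N).
\end{equation}

\subsection{Soft edge of the GUE spectrum: proof of Theorem \ref{main}}

Embed $\R^N$ isometrically in $L^2(0,\infty)$, sending the $n$-th basis vector to $N^{1/6}$ times the indicator of $((n-1)N^{-1/3},nN^{-1/3}]$. This does not change the determinants in (\ref{finite}). Appendix A shows that $\Phi_N(u)\to\Phi(u)$ and $D_N\Phi_N(u)\to D\Phi(u)$ in $L^2$ for each $u$. It also shows that
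\begin{equation}\label{norm}
\|\Phi_N(u)\|^2\le\begin{cases}C(1+|u|)^{1/2},&u\le0,\\ Ce^{-u/2},&u\ge0.\end{cases}
\end{equation}
By (\ref{mehler}), $\log T_N$ is a quadratic polynomial whose coefficients converge to those of $\log T$. Its additional term, proportional to $(u+v)^2$, is negative.

Keep $(a,b)$ in a compact set. The positive constants below are uniform on this set and for large $N$. For $u\le b$ and $v\ge a$, the term $(u-v)^2$ gives $T_N(u,v)\le Ce^{-c(u^2+v^2)}$. Hence
\begin{equation}\label{thetab}
\|\Theta_N(u)\|\le Ce^{-cu^2},\qquad u\le b .
\end{equation}

Next, $\log T_N(b-y,a)=\mathrm{const}+c_1y-c_2y^2$, with $c_1$ bounded and $c_2\to1/(4\tau)$. For $u=b-y$, with $y$ of either sign, it follows that
\begin{equation}\label{ratiob}
\frac{T_N(u,a)}{T_N(u_r,a)}=e^{c_1(1-r)y-c_2(1-r^2)y^2}\le Ce^{-c(1-r)y^2}.
\end{equation}
Let $S=1+\sum_ks_k$. Then $\varphi(ry)\ge r^S\varphi(y)$, so $\nu_y$ is stochastically smaller than $Sr^{S-1}dr$. The right-hand side of (\ref{ratiob}) increases with $r$. Therefore, for $y>0$,
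\begin{equation}\label{nub}
\int e^{-c(1-r)y^2}\nu_y(dr)\le\min\Big(1,\frac S{cy^2}\Big).
\end{equation}

The trace norm of $f\otimes g$ is $\|f\|\,\|g\|$. By (\ref{norm})--(\ref{nub}), the second integrand in (\ref{K}) is therefore bounded in trace norm by
\[
C(1+y)^{1/4}\big[e^{-cu^2}+(1+y)^{1/4}(1+y)^{-2}\big]\le C'(1+y)^{-3/2},
\]
and the first by $Ce^{-u/2}$. These majorants are integrable. Dominated convergence, first in $v$ and $r$ and then in $u$, gives $\cK_N\to\cK$ and $\cR_N\to\cR$ in trace norm. The trace norms are bounded uniformly on our compact set.

The Fredholm determinant is continuous in trace norm and bounded on trace-norm balls. So $M_N$ converges pointwise and boundedly on compact sets, which proves (\ref{formula}).

The pair $(a_1,b_1)$ is tight, each component being a scaled largest GUE eigenvalue, and $Q$ takes values in $[0,1]$. The expectations (\ref{formula}) with integer exponents, taken for all subsets of $\{\zeta_1,\dots,\zeta_n\}$, determine any subsequential limit. Hence the joint law converges. The formula for $\E q_\tau^s$ follows by letting $F$ increase to $1$. \qed

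\subsection{Other levels near the edge}

The same calculation gives the law of $q_{kl}=|\langle\psi_k(0)|\psi_l(\gamma)\rangle|^2$. In this subsection $V$ is defined by (\ref{V}) for all real $u$. We take $\nu(dr)=sr^{s-1}dr$ if $s>0$, and $\nu=\delta_0$ if $s=0$.

\begin{proposition}
Under the assumptions of Theorem \ref{main}, $(a_k,b_l,q_{kl})$ converges in distribution for fixed $k,l$. For $s\ge0$, the limit of the measure $\E[q_{kl}^s;\,a_k\in da,\,b_l\in db]$ has as its density the coefficient of $z^{k-1}w^{l-1}$ in $\det(1-\cK_{z,w}+\cR)-\det(1-\cK_{z,w})$, where
\[
\cK_{z,w}=\int_\R\Phi(u)\otimes\Big(\Phi(u)-w^{\mathbf 1(u>b)}\big[(1-V)(\Phi-(1-z)\Theta)\big](u)\Big)\,du .
\]
\end{proposition}

\begin{proof}
Take $\psi=\psi_k(0)$ in Section 2. The first identity in (\ref{schur}) gives $q_{kl}=\prod_j|b_l-\mu_j|/\prod_{j\ne l}|b_l-b_j|$. Repeat the proof of Lemma \ref{key} with $\omega_i=\rho(a_k-a_i)/t$, $y_j=b_l-b_j$ and $\varphi(y)=|y|^s$. This time add up the columns outwards from $b_l$, separately on its two sides. The ranges of integration become the intervals between $0$ and $y_j$, and the signs due to orientation cancel in (\ref{ratio}). Thus (\ref{keyeq}) holds after relabelling so that $a_k$ and $b_l$ come first. The density (\ref{twomat}) is unchanged by relabelling.

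Multiply by $z^{k-1}w^{l-1}$ and sum over $k,l$. The remaining eigenvalues now range over $\R$, with a factor $z$ for each $a_i>a$ and a factor $w$ for each $b_j>b$. The calculation of Section 3.1 gives (\ref{finite}) with the finite-$N$ version of $\cK_{z,w}$.

For $u<b$ the estimates of Section 3.2 are unchanged. For $u>b$, the functions $\Phi_N$ and $\Theta_N$ and the ratio (\ref{ratiob}) are bounded, so the integrand has trace norm $O(e^{-u/4})$. The bounds are uniform for $|z|,|w|\le1$. By Cauchy's formula the Taylor coefficients converge, boundedly for $(a,b)$ in compact sets. We conclude as before.
\end{proof}

\subsection{Limiting cases: proof of Theorem \ref{ends}}

Take $\sigma=\tau N^{-1/3}$, and let $\tau$ run through a sequence that is constant, or tends to $0$, or tends to $\infty$. By Theorem \ref{main} we can let $N\to\infty$ along with it, so fast that two things hold. First, $\sigma\to0$, so that $t\sim2\tau$. Second, the L\'evy distance between the rescaled fidelity at size $N$ and its $N=\infty$ limit tends to zero. It is then enough to study the finite matrices. We write $O_P(1)$ for a tight sequence and $o_P(1)$ for one tending to zero in probability.

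Consider the centred curvature sum
\[
\cC(z)=\sum_j\frac{e_j}{z-\mu_j}-N^{1/3}.
\]
The bracket in (\ref{schur}) vanishes at each $b_l$. By (\ref{par}), this means
\begin{equation}\label{secular}
\cC(b_l)=\frac{b_l-\rho a_1-\sqrt t\,g}{t}+N^{1/3}\tanh\frac\sigma2 .
\end{equation}

The law of the $b_j$ does not depend on $\tau$, and Appendix A shows that $\sum_j(i-b_j)^{-1}-N^{1/3}$ is bounded in $L^2$. By interlacing, replacing the $b_j$ by the $\mu_j$ changes this sum by at most $\pi$. In particular $\E\sum_j(1+\mu_j^2)^{-1}\le C$. The latter quantity is the variance of $\sum_j(e_j-1)/(i-\mu_j)$. Thus $\cC(i)=O_P(1)$, and its imaginary part gives $\sum_je_j/(1+\mu_j^2)=O_P(1)$.

Fix $l$. Every $\mu_j$ with $j\ne l-1,l$ is separated from $b_l$ by one of the two adjacent gaps of $B$. Both $b_l$ and the inverses of these gaps are $O_P(1)$. So $|i-\mu_j|\le O_P(1)|b_l-\mu_j|$, uniformly in such $j$. Comparing $\cC(b_l)$ with $\cC(i)$ term by term, and using (\ref{qprod}), we obtain
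\begin{gather}
\cC(b_l)=\frac{e_l}{b_l-\mu_l}-\frac{e_{l-1}}{\mu_{l-1}-b_l}+O_P(1),\label{poles}\\
\frac1q=1+t\Big(\frac{e_1}{(b_1-\mu_1)^2}+O_P(1)\Big).\label{qpole}
\end{gather}
For $l=1$ the second term of (\ref{poles}) is absent.

If $\tau$ is constant, (\ref{secular}) and (\ref{poles}) show that $e_1/(b_1-\mu_1)=O_P(1)$, so $1/q=O_P(1)$. Also $1/q-1\ge te_1/(b_1-b_2)^2$. Hence $0<q_\tau<1$ almost surely.

\subsubsection{Away from perturbation theory: the limit $\tau\to\infty$}

By (\ref{secular}) and (\ref{poles}), $e_1/(b_1-\mu_1)=\frac\tau2(1+o_P(1))$. Substituting in (\ref{qpole}) gives
\[
\frac1q=\frac{\tau^3}{2e_1}\,(1+o_P(1)),
\]
which is the asserted exponential law.

\subsubsection{Towards perturbation theory: the limit $\tau\to0$}

The variable $a_1$ is an $N^{1/6}$-Lipschitz function of the standard Gaussian vector $\sqrt N H_N$. The variable $b_1$ is the same function after Ornstein--Uhlenbeck time $\sigma$. Expanding in Hermite polynomials and using $1-e^{-k\sigma}\le k\sigma$, we get $\E(b_1-a_1)^2\le2\sigma N^{1/3}=2\tau$. Thus $b_1-a_1=o_P(1)$.

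For $l\ge2$ the right-hand side of (\ref{secular}) therefore tends to $-\infty$ in probability. The first term of (\ref{poles}) is positive, so $\mu_{l-1}-b_l=o_P(1)$. Consequently, for each $n$, the vector $(a_1-\mu_j)_{j\le n}$ converges in distribution to $(\mathfrak a_1-\mathfrak a_{j+1})_{j\le n}$. This vector is independent of the $e_j$, and it differs from $(b_1-\mu_j)_{j\le n}$ by $o_P(1)$. So the first $n$ terms of the sum in (\ref{qprod}) converge to the first $n$ terms of $\chi$.

The remaining terms add up to at most $O_P(1)\sum_{j>n}e_j/(1+\mu_j^2)$, with a prefactor independent of $n$. When $b_n<-L$,
\[
\sum_{j>n}\frac1{1+\mu_j^2}\le\sum_{j:\,b_j<-L}\frac1{b_j^2},
\]
and by (\ref{norm}) the right-hand side has mean at most $CL^{-1/2}$. Markov's inequality, applied conditionally on the $\mu_j$, shows that the remainder is small in probability for large $n$. Hence $(1/q-1)/t\to\chi$, and so $(1-q)/(2\tau)\to\chi$.

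Finally, $\E e^{-\kappa\chi}=\E\prod_{j\ge2}(1+\kappa(\mathfrak a_1-\mathfrak a_j)^{-2})^{-1}$. By the same tail bound, this is the limit of the corresponding GUE average. For the GUE, fix $a_1=a$ and apply the Andr\'eief identity as in Section 3.1. The result is the integrand of (\ref{chi}) with $\Phi_N$ in place of $\Phi$. The trace-norm majorant is again $C(1+|u|)^{-3/2}$, so the limit can be taken as in Section 3.2. \qed

\section{Beyond the Gaussian ensemble}

For a general $H_N$ we condition on its spectrum. We show that the law of $Q$ depends continuously on the sequence of inverse gaps, viewed as an element of $\ell^2$.

\subsection{Fidelity distribution for a fixed unperturbed matrix}

Return to (\ref{B}) with $\rho=1$ and $d=0$, and shift $A$ so that $a_1=0$. Put
\[
\xi_j=\frac1{a_1-a_j}\quad(j\ge2),\qquad m=\sum_{j\ge2}\xi_j .
\]
The quantity $tm$ is the mean of the curvature term in the expansion of $b_1$. At a soft edge it diverges like $N^{1/3}$, and it is the only term that we shall have to subtract.

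In this section and in Appendix B, $T(u,v)=(2\pi t)^{-1/2}e^{-(u-v)^2/2t}$. Let $\ell_k$ be the Lagrange polynomials with $\ell_k(a_i)=\delta_{ik}$. Put $L_k(v)=\E\,\ell_k(v+i\sqrt t\,g)$, with $g$ standard normal. The map $\ell_k\mapsto L_k$ is the backward heat flow, so
\[
\int_\R T(u,v)L_k(u)\,du=\ell_k(v),\qquad \det[L_k(b_j)]=\frac{\Delta(b)}{\Delta(a)}.
\]
The spectrum of $B$ has density $\det[T(b_j,a_i)]\det[L_k(b_j)]$ and correlation kernel $K^0(u,v)=\sum_kT(u,a_k)L_k(v)$ \cite{BH,Joh}.

We claim that the measure $\E[X_\varphi;\,b_1\in db]$ has density
\begin{equation}\label{quenched}
\det\Big[T(b,a_i)L_k(b)+\int_{-\infty}^bT^\varphi(v,a_i)L_k(v)\,dv\Big]_{i,k=1}^N .
\end{equation}
To see this, expand (\ref{quenched}) by the Andr\'eief identity, for Lebesgue measure on $(-\infty,b)$ together with a unit atom at $b$. The row $T^\varphi(\cdot,a_1)$ vanishes, so only configurations with exactly one point at the atom contribute. They give the integral of $\det[L_k(b_j)]$ against the right-hand side of (\ref{keyeq}), as required.

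The matrix in (\ref{quenched}) equals $\delta_{ik}-\int T(u,a_i)L_k(v)\,\pi_b(du,dv)$. Here the signed measure $\pi_b$ is defined by
\[
\int F\,d\pi_b=\int_b^\infty F(v,v)\,dv-F(b,b)+\int_{-\infty}^bdv\int\nu_{b-v}(dr)\,e^{(v_r^2-v^2)/2t}F(v_r,v),
\]
with $v_r=b-r(b-v)$. So (\ref{quenched}) has a Fredholm expansion with kernel $K^0$. Translating $u,v,b$ by $tm$ multiplies $\pi_b$ by $e^{m(u-v)}$, and this factor can be absorbed in the kernel. We arrive at
\begin{equation}\label{series}
\frac{\E[X_\varphi;\,b_1-tm\in db]}{db}=\sum_{n\ge0}\frac{(-1)^n}{n!}\int\det[K(u_i,v_j)]_{i,j=1}^n\prod_{i=1}^n\pi_b(du_i,dv_i),
\end{equation}
where $K(u,v)=e^{m(u-v)}K^0(u+tm,v+tm)$.

\subsection{Dependence on the inverse gaps}

\begin{proposition}\label{cont}
Let $A_N$ be deterministic Hermitian matrices with a simple largest eigenvalue. Suppose that the sequences $(\xi_j)_{j\ge2}$, padded with zeros, converge in $\ell^2$ to $\xi$. Let $B=A_N+\sqrt{t_N}\,W$ with $t_N\to t>0$. Then
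\[
\big(b_1-a_1-t_Nm,\;Q(\zeta_1),\dots,Q(\zeta_n)\big)
\]
converges in distribution, and the limit depends on the matrices and on $t_N$ only through $\xi$ and $t$.
\end{proposition}

\begin{proof}
We may take $a_1=0$. We may also assume that the whole spectrum of $A_N$ is simple, since at fixed $N$ the law in question is continuous in $a_2,\dots,a_N$. Appendix B proves two facts.
\begin{itemize}
\item[(i)] The kernel $K$ converges pointwise to a limit determined by $\xi$ and $t$. For any $u_0$ and all large $N$,
\[
|K(u,v)|\le Ce^{-u^2/5t+v^2/10t},\qquad u\ge u_0,\quad v\in\R .
\]
\item[(ii)] The sequence $b_1-t_Nm$ is tight, and $\E Q(R)\to1$ as $R\to\infty$, uniformly in $N$.
\end{itemize}

Take $\varphi$ from (\ref{phi}), and put $\varphi_R(y)=\varphi(\min(y,R))$. For $\varphi_R$ the measure $\nu_y$ is carried by $\{ry\le R\}$. So in the last term of $\pi_b$ we have $b-R\le v_r\le b$, and the weight there decays like $e^{-v^2/2t_N}$. Hence the bound in (i) is integrable against $|\pi_b|$, uniformly for large $N$ and for $b$ in compact sets.

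By Hadamard's inequality, the $n$-th term of (\ref{series}) is then at most $C^nn^{n/2}/n!$. Dominated convergence shows that $\E[F(b_1-t_Nm)X_{\varphi_R}]$ converges for every continuous compactly supported $F$. The limit is determined by $\xi$ and $t$.

To remove the cutoff, note that $\varphi'(y)/\varphi(y)\le S/y\le2S/(y+R)$ for $y\ge R$. Therefore
\[
0\le\log\frac{X_{\varphi_R}}{X_\varphi}=\sum_j\int_{b_1-\mu_j}^{b_1-b_{j+1}}\mathbf 1(y>R)\frac{\varphi'(y)}{\varphi(y)}\,dy\le-2S\log Q(R),
\]
where the last step uses (\ref{qprod}). Thus $0\le X_{\varphi_R}-X_\varphi\le1-Q(R)^{2S}$. By (ii), the expectation of this bound tends to zero as $R\to\infty$, uniformly in $N$. So $\E[F(b_1-t_Nm)X_\varphi]$ converges too. Tightness and the moment argument of Section 3.2 finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{univ}}

By (U1), $a_1$ is simple with probability tending to one. Moreover $a_1$ and any finitely many $\xi_j$ converge jointly to $\mathfrak a_1$ and the $(\mathfrak a_1-\mathfrak a_j)^{-1}$. On the event $\{|a_1|<L/2,\ a_n<-L\}$ we have
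\[
\sum_{j\ge n}\xi_j^2\le8\sum_j\frac1{a_j^2+L^2}.
\]
Choose first $L$ and then $n$ large. By (U1) and (U2), this tail is then small with high probability for all large $N$. Hence $(a_1,(\xi_j))$ converges in distribution in $\R\times\ell^2$, to a limit that does not depend on the ensemble.

By Skorokhod's theorem we may suppose that this convergence is almost sure. Apply Proposition \ref{cont} conditionally, with $A_N=N^{2/3}(\rho H_N-2)$ and $t_N=(1-\rho^2)N^{1/3}\to2\tau$. The inverse gaps of $A_N$ are $\xi_j/\rho$, and $\rho\to1$. It follows that $(a_1,Q(\zeta_1),\dots,Q(\zeta_n))$ has one and the same limit for all ensembles satisfying (U1) and (U2).

The GUE is such an ensemble, because (\ref{norm}) gives $\E\sum_j(a_j^2+L^2)^{-1}\le CL^{-1/2}$. So the common limit is the one in Theorem \ref{main}. \qed

\medskip
\noindent{\bf Note.} For the two classes of ensembles named after Theorem \ref{univ}, condition (U1) is edge universality \cite{BEY}. To check (U2), let $G_N$ be the Stieltjes transform of the empirical spectral measure, and let $G_\infty$ be its limit. Put $\eta=LN^{-2/3}$. The optimal local laws of \cite{CMS} (Wigner matrices) and \cite{BMP} (invariant ensembles) imply that $N\eta\,|G_N(2+i\eta)-G_\infty(2+i\eta)|$ is tight as $N\to\infty$, uniformly in $L\ge1$. Since $\operatorname{Im}G_\infty(2+i\eta)\le C\sqrt\eta$,
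\[
\sum_j\frac1{a_j^2+L^2}=\frac{N^{1/3}}L\operatorname{Im}G_N(2+i\eta)\le CL^{-1/2}+O_P(1)L^{-2}.
\]

\section*{Appendix A: Soft-edge estimates for Hermite functions}

\emph{Convergence.} The Plancherel--Rotach asymptotics state that
\[
k^{1/12}\phi_k(2\sqrt k+uk^{-1/6})\to\Ai(u)
\]
locally uniformly in $u$. Also, the scaled GUE density $\|\Phi_N(u)\|^2$ converges to $\int_0^\infty\Ai(u+x)^2dx$. Both facts can be found in \cite[Chapter 3]{AGZ}. Taking $k=N-\lceil xN^{1/3}\rceil$ shows that the step function $\Phi_N(u)$ converges pointwise to $\Ai(u+x)$. Its norm converges as well, so the convergence holds in $L^2$. The multipliers $\rho^{\lceil xN^{1/3}\rceil}\le1$ tend to $e^{-\tau x}$, so $D_N\Phi_N(u)\to D\Phi(u)$ too.

\emph{Proof of (\ref{norm}).} Since $\rho^{k-N}\ge1$ for $k<N$, we have $\|\Phi_N(u)\|^2\le T_N(u,u)$ for \emph{any} $\sigma>0$. Take $\sigma=\epsilon N^{-1/3}$ with $0<\epsilon\le1$. Then
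\[
N\sigma-2N\tanh(\sigma/2)\le\tfrac1{12},\qquad \epsilon':=2N^{1/3}\tanh(\sigma/2)\in[\epsilon/2,\epsilon].
\]
So (\ref{mehler}) gives $\|\Phi_N(u)\|^2\le C\epsilon^{-1/2}e^{-\epsilon'u}$. Choose $\epsilon=1$ for $u\ge0$, and $\epsilon=(1+|u|)^{-1}$ for $u<0$.

\emph{The resolvent at the edge.} For $W$ with density proportional to $\exp(-\frac12\Tr W^2)$, Gaussian integration by parts gives
\[
\E\big(\Tr(z-W)^{-1}-z/2\big)^2=z^2/4-N .
\]
Take $z=2\sqrt N+iN^{-1/6}$, and put $Y=\sum_j(i-b_j)^{-1}-N^{1/3}-\frac i2N^{-1/3}$. The identity becomes $\E Y^2=i-\frac14N^{-2/3}$. The $b_j$ form a determinantal process with a projection kernel, so
\[
\E|Y-\E Y|^2\le\int_\R\frac{\|\Phi_N(u)\|^2}{1+u^2}\,du\le C .
\]
Since $(\E Y)^2=\E Y^2-\E(Y-\E Y)^2$, the variable $Y$ is bounded in $L^2$.

\section*{Appendix B: Estimates for a fixed unperturbed matrix}

We prove statements (i) and (ii) of Section 4.2. In the exact formulae we write $t$ for $t_N$. Convergence in $\ell^2$ implies
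\[
\delta(\theta):=\sup_N\sum_j\xi_j\min(\xi_j,\theta)\to0\qquad\text{as }\theta\to0 .
\]
Let $\Gamma$ consist of the two rays $1+re^{\pm5\pi i/6}$, $r\ge0$, oriented counterclockwise around $(-\infty,0]$. On $\Gamma$ one has $|z|\ge\frac12$ and $|\arg z|<5\pi/6$.

\emph{Proof of (i).} As in the construction of Dyson's model with infinitely many particles \cite{KT}, we encode the spectrum in a canonical product,
\[
P(z)=z\prod_{j\ge2}(1+\xi_jz)e^{-\xi_jz}.
\]
Then $\ell_k(w)=e^{m(w-a_k)}P(w)/[P'(a_k)(w-a_k)]$. Completing the square, and shifting the contour of the Gaussian integral in $L_k$, we get
\begin{align*}
e^{mu}T(u+tm,a_k)&=e^{ma_k-tm^2/2}\,T(u,a_k),\\
e^{-mv}L_k(v+tm)&=e^{-ma_k+tm^2/2}\,\E\frac{P(w)}{P'(a_k)(w-a_k)},\qquad w=v+i\sqrt t\,g .
\end{align*}
The divergent quantity $m$ cancels in the product. By the residue theorem,
\begin{equation}\label{contour}
K(u,v)=\E\,\frac1{2\pi i}\int_\Gamma T(u,z)\,\frac{P(w)-P(z)}{(w-z)P(z)}\,dz .
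\end{equation}

The inequality $\log|(1+z)e^{-z}|\le C\min(|z|^2,|z|)$ holds in the whole plane. For $|\arg z|\le5\pi/6$ the same bound holds for the absolute value of the logarithm. Moreover
\[
\sum_j\min(|\xi_jz|^2,|\xi_jz|)\le|z|^2\,\delta(1/|z|).
\]
So for every $\epsilon>0$, uniformly in $N$, we have $|P(z)|\le C_\epsilon e^{\epsilon|z|^2}$ everywhere, and $|P(z)|^{-1}\le C_\epsilon e^{\epsilon|z|^2}$ on $\Gamma$. By Cauchy's estimate, $P'$ satisfies the same type of bound as $P$. Hence the fraction in (\ref{contour}) is at most $C_\epsilon e^{\epsilon(|w|^2+|z|^2)}$, for every $\epsilon>0$.

For $z=1+re^{\pm5\pi i/6}$ and $u\ge u_0$,
\[
\operatorname{Re}(u-z)^2=(u-1)^2+\sqrt3\,(u-1)r+\frac{r^2}2\ge\frac{u^2}2+\frac{r^2}4-C .
\]
Also $|w|^2=v^2+tg^2$. Taking $\epsilon$ small gives the bound in (i). As $N\to\infty$, $P$ converges locally uniformly to the canonical product built from $\xi$. So (\ref{contour}) converges, by dominated convergence.

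\emph{Proof of (ii).} For $\theta>0$, integrating $e^{\theta v}K^0(v,v)$ gives the Br\'ezin--Hikami formula \cite{BH}:
\[
\E\Tr e^{\theta B}=\sum_ke^{\theta a_k+t\theta^2/2}\ell_k(a_k+t\theta)
=\frac{e^{t\theta^2/2}}{t\theta}\oint\frac{dz}{2\pi i}\,e^{\theta z}\prod_{j=1}^N\Big(1+\frac{t\theta}{z-a_j}\Big).
\]
The derivative of the left-hand side with respect to $a_1$ is $\theta\,\E\sum_jp_je^{\theta b_j}$. In the formula and in its derivative, set $a_1=0$ and $z=\omega/\theta$, and open the contour to $\Gamma$. This yields
\begin{align}
\E\sum_je^{\theta(b_j-tm)}&=\frac{e^{t\theta^2/2}}{t\theta^2}\int_\Gamma\frac{d\omega}{2\pi i}\,e^\omega\Big(1+\frac{t\theta^2}\omega\Big)\Pi(\omega),\label{tr}\\
\E\sum_jp_je^{\theta(b_j-tm)}&=e^{t\theta^2/2}\int_\Gamma\frac{d\omega}{2\pi i}\,\frac{e^\omega}{\omega^2}\,\Pi(\omega),\label{loc}
\end{align}
where
\[
\Pi(\omega)=\prod_{j\ge2}\Big(1+\frac{t\theta\xi_j}{1+\xi_j\omega/\theta}\Big)e^{-t\theta\xi_j}.
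\]

On $\Gamma$ we have $\xi_j/|1+\xi_j\omega/\theta|\le C\min(\xi_j,\theta)$. For small $\theta$, the logarithm of the $j$-th factor is therefore
\[
-\frac{t\,\xi_j^2\,\omega}{1+\xi_j\omega/\theta}+O\big(\theta^2\min(\xi_j,\theta)^2\big).
\]
Summing over $j$ gives $|\log\Pi(\omega)|\le C|\omega|\,\delta(\theta)$. Since $e^\omega$ decays exponentially along $\Gamma$, (\ref{loc}) tends to $1$ as $\theta\to0$, uniformly in $N$. Using this at $\theta$ and at $2\theta$, we get
\[
\sup_N\E\sum_jp_j\big(e^{\theta(b_j-tm)}-1\big)^2\to0 .
\]
Hence the mean measures $\E\sum_jp_j\delta_{b_j-tm}$ are tight. In particular $b_1-tm$ is tight from below. It is tight from above because (\ref{tr}) is bounded in $N$ for a fixed small $\theta$. Finally, for any $L>0$,
\[
1-Q(R)\le\frac{2L}R+\mathbf 1(|b_1-tm|>L)+\sum_jp_j\mathbf 1(|b_j-tm|>L).
\]
Taking expectations, and choosing first $L$ and then $R$ large, proves (ii).

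\begin{thebibliography}{99}
\bibitem{TW} C.A. Tracy and H. Widom, {\it Commun. Math. Phys.} {\bf 159}, 151 (1994).
\bibitem{KTJ} J.M. Kosterlitz, D.J. Thouless and R.C. Jones, {\it Phys. Rev. Lett.} {\bf 36}, 1217 (1976).
\bibitem{ZD} J. Zakrzewski and D. Delande, {\it Phys. Rev. E} {\bf 47}, 1650 (1993).
\bibitem{vO} F. von Oppen, {\it Phys. Rev. Lett.} {\bf 73}, 798 (1994).
\bibitem{FS} Y.V. Fyodorov and H.-J. Sommers, {\it Z. Phys. B} {\bf 99}, 123 (1995).
\bibitem{F} Y.V. Fyodorov, Level curvature distribution: from bulk to the soft edge of random Hermitian matrices, arXiv:1108.0950.
\bibitem{SMKZ} P. Sierant, A. Maksymov, M. Ku\'s and J. Zakrzewski, arXiv:1812.04853.
\bibitem{POZZ} A.-G. Penner, F. von Oppen, G. Zar\'and and M.R. Zirnbauer, arXiv:2011.03557.
\bibitem{Alt} A. Altland, J. van der Heijden, T. Micklitz, M. Rozali and J. Telles de Miranda, arXiv:2505.18957.
\bibitem{TM} J. Telles de Miranda and T. Micklitz, arXiv:2608.16847.
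\bibitem{Cha} S. Chatterjee, {\it Superconcentration and Related Topics} (Springer, 2014).
\bibitem{BLZ} C. Bordenave, G. Lugosi and N. Zhivotovskiy, {\it Probab. Theory Relat. Fields} {\bf 177}, 1103 (2020).
\bibitem{ZK} X. Zhu and D. Kunisky, arXiv:2602.15994.
\bibitem{CEHK} G. Cipolloni, L. Erd\H{o}s, J. Henheik and O. Kolupaiev, arXiv:2410.10718.
\bibitem{FNH} P.J. Forrester, T. Nagao and G. Honner, {\it Nucl. Phys. B} {\bf 553}, 601 (1999).
\bibitem{PS} M. Pr\"ahofer and H. Spohn, {\it J. Stat. Phys.} {\bf 108}, 1071 (2002).
\bibitem{BW} Z. Bao and D. Wang, {\it Probab. Theory Relat. Fields} {\bf 182}, 399 (2022).
\bibitem{BWZ} Z. Bao, D. Wang and Y. Zhu, arXiv:2605.30779.
\bibitem{Sha} S.L. Shatashvili, {\it Commun. Math. Phys.} {\bf 154}, 421 (1993).
\bibitem{Bar} Yu. Baryshnikov, {\it Probab. Theory Relat. Fields} {\bf 119}, 256 (2001).
\bibitem{IZ} C. Itzykson and J.-B. Zuber, {\it J. Math. Phys.} {\bf 21}, 411 (1980).
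\bibitem{FF} P.L. Ferrari and R. Frings, {\it J. Stat. Phys.} {\bf 154}, 356 (2014).
\bibitem{EM} B. Eynard and M.L. Mehta, {\it J. Phys. A} {\bf 31}, 4449 (1998).
\bibitem{BH} E. Br\'ezin and S. Hikami, {\it Nucl. Phys. B} {\bf 479}, 697 (1996).
\bibitem{Joh} K. Johansson, {\it Commun. Math. Phys.} {\bf 215}, 683 (2001).
\bibitem{BEY} P. Bourgade, L. Erd\H{o}s and H.-T. Yau, {\it Commun. Math. Phys.} {\bf 332}, 261 (2014).
\bibitem{CMS} C. Cacciapuoti, A. Maltsev and B. Schlein, {\it Probab. Theory Relat. Fields} {\bf 163}, 1 (2015).
\bibitem{BMP} P. Bourgade, K. Mody and M. Pain, {\it Commun. Math. Phys.} {\bf 390}, 1017 (2022).
\bibitem{AGZ} G.W. Anderson, A. Guionnet and O. Zeitouni, {\it An Introduction to Random Matrices} (Cambridge University Press, 2010).
\bibitem{KT} M. Katori and H. Tanemura, {\it Commun. Math. Phys.} {\bf 293}, 469 (2010).
\end{thebibliography}
\end{document}
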